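# ON UNIFORM TANGENT CONES THAT ARE BOLTYANSKII CONES

Claude

*Autonomous unpublished manuscript*

Let $C$ be a closed convex cone of dimension at least two in a Banach space. We prove that $C$ is a Boltyanskii cone to every closed set to which it is a uniform tangent cone if and only if $C$ contains a translate of every compact set. For such cones we obtain a nonseparation theorem of mixed type, in which the second set has a Boltyanskii cone with compact remainder, and a Lagrange multiplier rule.

**2020 Mathematics Subject Classification:** 49J52, 49K27, 46B40.

**Key words:** uniform tangent cone, Boltyanskii cone, retraction, nonseparation of sets, Lagrange multiplier rule.

**1. Introduction.** Geometric proofs of the Pontryagin maximum principle use approximating cones of two kinds. A Boltyanskii cone comes with a continuous map into the set, whereas the Clarke cone describes admissible directions at all nearby points. Suppose that two closed sets in $\mathbb R^n$ have cones $C^A$, $C^B$ of the same kind at a common point, and that these are strongly transversal: $C^A-C^B$ is the whole space and $C^A\cap C^B\ne\{0\}$. Then the sets are not locally separated, that is, the point is not isolated in their intersection (cf. [13]). Bressan [6] showed that the two kinds cannot be mixed. In infinite dimensions even two Clarke cones do not suffice, and Krastanov and Ribarska [7] recovered nonseparation by means of uniform tangent cones.

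We ask how their notion is related to Boltyanskii's: *for which cones $C$ does uniform tangency to a closed set force $C$ to be a Boltyanskii cone to that set?* In $\mathbb R^n$ a nonempty interior is sufficient, by Rockafellar's theorem on epi-Lipschitz sets [12], and Bressan's example shows that some assumption is needed. Motta, Palladino and Rampazzo [10] recently treated a related question for QDQ approximating cones, under assumptions on the set such as prox-regularity. We know of no earlier characterization in terms of the cone.

We show that closed convex cones of dimension at least two in a Banach space $X$ fall into three classes.

- If $C$ contains a translate of every compact set, it is always a Boltyanskii cone. The positive cone of $c_0$ is an example with empty interior.
- If $C-C=X$ but the previous condition fails, every finite-dimensional subcone is a Boltyanskii cone, while $C$ need not be one. The positive cone of $l_2$ is an example.
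- If $C-C\neq X$, even a two-dimensional subcone need not be a Boltyanskii cone.

The third case rests on a winding obstruction in the spirit of [6]. No obstruction of fixed finite dimension is available in the second case, which is the main part of the work.

Section 2 contains this classification. In Section 3 we prove the mixed nonseparation theorem, show that its assumption is sharp among generating cones once a factor $l_2$ is allowed, and deduce a multiplier rule.

**2. A parametrization property.** Throughout, $X$ is a real Banach space with closed unit ball $\bar{\mathbf B}$, and all cones are closed and convex. Given a cone $C$, we write $x\ge y$ for $x-y\in C$ and put $C^+:=\{f\in X^*: f\ge0\text{ on }C\}$.

**Definition 2.1** ([7]). *The cone $C$ is a uniform tangent cone to the closed set $S$ at $x_0\in S$ if every $\varepsilon>0$ admits $\delta>0$ with the following property: whenever $v\in C\cap\bar{\mathbf B}$ and $x\in S\cap(x_0+\delta\bar{\mathbf B})$, the ball $x+t(v+\varepsilon\bar{\mathbf B})$ meets $S$ for all sufficiently small $t>0$.*

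By [5, Theorem 2.3], the bound on $t$ can be taken independent of $x$ and $v$. Hence for each $\varepsilon>0$ there is $\delta>0$ such that
$$d(x+v,S)\le\varepsilon\|v\|\quad\text{for } x\in S\cap(x_0+\delta\bar{\mathbf B}),\ v\in C\cap\delta\bar{\mathbf B}.\tag{1}$$

**Definition 2.2.** *The cone $C$ is a Boltyanskii cone to a set $S$ at $x_0\in S$ if there are $r>0$ and a continuous map $K:C\cap r\bar{\mathbf B}\to X$ with $K(v)=o(\|v\|)$ and $x_0+v+K(v)\in S$. It has compact remainder if $K$ can be chosen with relatively compact range.*

**Definition 2.3.** *The cone $C$ is generating if $C-C=X$. It is boundedly directed if there is $M$ such that every finite subset of $\bar{\mathbf B}$ has an upper bound of norm at most $M$.*

Boundedly directed cones are generating. The positive cone of $c_0$ is boundedly directed. That of $l_p$, $1\le p<\infty$, is generating but not boundedly directed.

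We use the open mapping theorem for cones (cf. [11]). It says that $C_1-C_2=X$ iff the closure of $(C_1\cap\bar{\mathbf B})-(C_2\cap\bar{\mathbf B})$ is a neighborhood of $0$, and that then every $x$ equals $a_1-a_2$ with $a_i\in C_i$ and $\|a_i\|\le\mathrm{const}\,\|x\|$. In particular, a generating cone has a constant $\gamma\ge1$ such that

(G1) every $x\in X$ has an upper bound in $C$ of norm at most $\gamma\|x\|$;

(G2) every $f\in C^+$ of norm one admits $u\in C$ with $f(u)\ge1$ and $\|u\|\le2\gamma$.

Here (G2) follows from (G1). The next lemma collects essentially known facts on ordered spaces (cf. [1]).

**Lemma 2.4.** (a) *$C$ is boundedly directed iff it contains a translate of every compact set.*

(b) *A cone with nonempty interior is boundedly directed. The converse holds if $X$ is reflexive.*

(c) *If $C$ is generating but not boundedly directed, then there are convex combinations of norm-one elements of $C^+$ with arbitrarily small norm.*

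**Proof.** (a) Let $C$ be boundedly directed and $Q$ be compact. Using finite nets, write each point of $-Q$ as $\sum_{n\ge0}x_n$ with $x_n\in F_n$, where the sets $F_n$ are finite and $F_n\subset2^{2-n}\bar{\mathbf B}$ for $n\ge1$. These sets have upper bounds $a_n$ with $\sum\|a_n\|<\infty$, and $\sum a_n+Q\subset C$.

Conversely, suppose that finite sets $F_n\subset\bar{\mathbf B}$ have no upper bounds of norm at most $n^2$. The set $Q:=\{0\}\cup\bigcup_n(-F_n/n)$ is compact. If $a+Q\subset C$, then $na$ is an upper bound of $F_n$, which is impossible for $n\geq\|a\|$.

(b) The interior is nonempty iff $\bar{\mathbf B}$ has an upper bound. In a reflexive space, a weak cluster point of a bounded net of upper bounds of the finite subsets of $\bar{\mathbf B}$ is such a bound.

(c) By (G1), $\nu(y_1,\dots,y_n):=\inf\{\|a\|:a\ge y_i\text{ for all }i\}$ is a continuous sublinear function on $X^n$. Given $\delta>0$, choose $n$ and $x_i\in\bar{\mathbf B}$ with $\nu(x_1,\dots,x_n)>1/\delta$. The Hahn–Banach theorem gives $f_i\in X^*$ with $\sum f_i(y_i)\le\nu(y_1,\dots,y_n)$, with equality at $(x_1,\dots,x_n)$. Taking $y_i\in-C$ shows that $f_i\in C^+$. Taking all $y_i$ equal shows that $\|\sum f_i\|\le1$. Since $\sum\|f_i\|>1/\delta$, the combination $\sum f_i/\sum\|f_i\|$ has norm less than $\delta$. □

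Our main result is the following.

**Theorem 2.5.** *Let the cone $C$ contain two linearly independent vectors, and let $\mathcal S(C)$ be the family of closed sets $S\subset X$ to which $C$ is a uniform tangent cone at $0$. The following are equivalent:*

(i) *$C$ is boundedly directed;*

(ii) *for each $S\in\mathcal S(C)$ there are $\delta,L>0$ and a continuous map $R:\delta\bar{\mathbf B}\to S$ with $\|R(x)-x\|\le L\,d(x,S)$;*

(iii) *$C$ is a Boltyanskii cone at $0$ to each $S\in\mathcal S(C)$.*

*Moreover, all finite-dimensional subcones of $C$ are Boltyanskii cones at $0$ to each $S\in\mathcal S(C)$ if and only if $C$ is generating.*

Property (ii) is a local form of the $\mathcal L$-retract property of [3].

**Corollary 2.6.** *$X$ is reflexive iff every cone in $X$ of dimension at least two that satisfies* (iii) *has nonempty interior.*

**Proof.** Every nonreflexive space contains a nowhere dense closed convex cone that contains a translate of each compact set (cf. [8] and [2, Section 20]). Apply Theorem 2.5 and Lemma 2.4 (a), (b). □

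The theorem is proved after four lemmas. The first one uses successive approximation in the manner of Michael [9].

**Lemma 2.7.** *Let $S\in\mathcal S(C)$, let $C'$ be a cone with $C-C'=X$, and let $Z$ be a metric space. Assume either that $C$ is boundedly directed, or that $C$ is generating and $Z$ has finite covering dimension $k$. Then there are $\delta_0,L>0$ such that each continuous $\phi:Z\to\delta_0\bar{\mathbf B}$ admits a continuous $b:Z\to C'$ with*
$$\phi(z)+b(z)\in S,\qquad\|b(z)\|\le L\,d(\phi(z),S).$$

**Proof.** By the open mapping theorem, each $x$ has an upper bound in $C'$ of norm at most $\mathrm{const}\,\|x\|$. So there is $M\ge1$ such that each finite subset of $\bar{\mathbf B}$ (with at most $k+1$ elements, in the second case) has an upper bound in $C'\cap M\bar{\mathbf B}$. Take $\delta$ from (1) for $\varepsilon=1/(16M+8)$ and put $\delta_1:=\delta/(4M+2)$.

Let $\phi:Z\to\delta_1\bar{\mathbf B}$ be continuous and put $\rho(z):=d(\phi(z),S)\le\|\phi(z)\|$. We construct a continuous $a:Z\to C'$ with
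$$\|a(z)\|\le4M\rho(z),\qquad d(\phi(z)+a(z),S)\le\rho(z)/2.\tag{2}$$

The sets $\{z:\|\phi(z)-\phi(z')\|<\rho(z')/5\}$, where $\rho(z')>0$, form an open cover of $Z_0:=\{\rho>0\}$. Let $(F_i)$ be a locally finite closed refinement in $Z_0$, of multiplicity at most $k+1$ in the second case. Let $z_i$ be the point $z'$ corresponding to $F_i$. Choose $s_i\in S$ so that $w_i:=s_i-\phi(z_i)$ has norm at most $\frac32\rho(z_i)$. For $z\in F_i$ we have $\rho(z)\ge\frac45\rho(z_i)$, and therefore
$$\|\phi(z)-\phi(z_i)\|\le\rho(z)/4,\qquad\|w_i\|\le2\rho(z).$$

For $z\in Z_0$ put $I(z):=\{i:z\in F_i\}$. Choose an upper bound $a_z\in C'$ of $\{w_i:i\in I(z)\}$ with $\|a_z\|\le2M\rho(z)$. The sets
$$\{y\in Z_0: I(y)\subset I(z),\ \rho(y)>\rho(z)/2\}$$
are open and cover $Z_0$. Take a subordinate locally finite partition of unity $(\pi_z)$, and put $a:=\sum\pi_za_z$ on $Z_0$ and $a:=0$ elsewhere. The first inequality in (2) holds, so $a$ is continuous on $Z$.

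For $y\in F_i$, the vector $v:=a(y)-w_i$ belongs to $C$ and $\|v\|\le(4M+2)\rho(y)\le\delta$. Also $\|s_i\|\le4\|\phi(y)\|\le\delta$. Since
$$\phi(y)+a(y)=s_i+v+(\phi(y)-\phi(z_i)),$$
estimate (1) gives the second inequality in (2).

Now put $L:=8M$ and $\delta_0:=\delta_1/(L+1)$. Start from $\phi:Z\to\delta_0\bar{\mathbf B}$ and repeat the step $\phi\mapsto\phi+a$. The norms of the corrections sum to at most $L\,d(\phi(z),S)$, so all iterates take values in $\delta_1\bar{\mathbf B}$. The series of corrections converges uniformly to the required map $b$. □

The next lemma places an approximate copy of any compact metric space on the unit sphere of $C$. The separation constant does not depend on the space.

**Lemma 2.8.** *Let $C$ be generating but not boundedly directed. For every compact metric space $Z$ and every $r>0$ there is a continuous $\sigma:Z\to C$ with $\|\sigma(t)\|=1$ and*
$$\|\sigma(t)-\sigma(t')\|\ge\frac1{4\gamma}\quad\text{whenever }d(t,t')\ge r.$$

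**Proof.** Choose a finite set $V\subset Z$ and continuous functions $\lambda_v:Z\to[0,1]$, $v\in V$, such that $\max_v\lambda_v\equiv1$ and $\lambda_v(t)=0$ for $d(t,v)\ge r/4$. Put $m:=|V|$ and $\kappa:=1/(12\gamma m)$. Choose a finite set $W\subset Z$ and a partition of unity $(\pi_w)_{w\in W}$ such that $\pi_w(t)>0$ implies
$$d(t,w)<r/4\quad\text{and}\quad\max_v|\lambda_v(t)-\lambda_v(w)|\le\kappa/2.$$
Write $V(w):=\{v:\lambda_v(w)>0\}$.

Given norm-one functionals $g_v\in C^+$, $v\in V$, call $y\in C$ *admissible for $w$* if $g_v(y)\ge\lambda_v(w)$ for all $v\in V(w)$. Let $\nu_w$ be the infimum of the norms of admissible vectors. By (G2), $1\le\nu_w\le2\gamma m$. Choose an admissible $y_w$ with $\|y_w\|\le2\nu_w$, by a rule that depends only on $(g_v)_{v\in V(w)}$.

Lemma 2.4 (c) gives a finitely supported probability distribution on the norm-one elements of $C^+$ whose mean $\bar g$ is as small as we wish. Draw the $g_v$ independently from it. If $v\notin V(w)$, then $g_v$ and $y_w$ are independent, so the nonnegative variable $g_v(y_w)$ has expectation at most $4\gamma m\|\bar g\|$. Sum over all such pairs. For $\bar g$ small enough, some outcome satisfies
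$$g_v(y_w)\le\kappa/2\quad\text{whenever }v\notin V(w).\tag{3}$$
Fix this outcome and put $y(t):=\sum_w\pi_w(t)y_w$. Then $g_v(y(t))\ge\lambda_v(t)-\kappa/2$ for all $v$, so $\|y(t)\|\ge1/2$. Define $\sigma(t):=y(t)/\|y(t)\|$.

Let $d(t,t')\ge r$. Among the $w$ with $\pi_w(t)>0$, take one for which $\|y_w\|$ is largest. Then $s:=\|y(t)\|\le2\nu_w$. If $\pi_{w'}(t')>0$, then $V(w)$ and $V(w')$ are disjoint, because their points are at distance less than $r/2$ from $t$ and $t'$, respectively. By (3), $g_v(\sigma(t'))\le\kappa$ for $v\in V(w)$. Hence $z:=s(\sigma(t)-\sigma(t'))$ satisfies
$$g_v(z)\ge\lambda_v(w)-\kappa(1+s),\qquad v\in V(w).$$
Take an upper bound of $z$ from (G1) and add $\kappa(1+s)\sum_{v\in V(w)}u_v$, where $u_v$ is given by (G2) for $g_v$. The result is admissible for $w$. As $1+s\le3\nu_w$, we get
$$\nu_w\le\gamma\|z\|+2\gamma m\kappa(1+s)\le2\gamma\nu_w\|\sigma(t)-\sigma(t')\|+\nu_w/2 .$$
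This is the required estimate. □

Next we build sets in $\mathcal S(C)$ on which one of several prescribed conditions must always hold. From now on $r_n:=4^{-n}$, $n\ge0$.

**Lemma 2.9.** *Let $C$ be generating. Let $h_n\in(0,r_n/18]$ be nonincreasing, and let $\theta_n>0$ satisfy $\theta_n/h_{n+1}\to0$. Let $I_n$ be disjoint finite sets. For $i\in I_n$, let $f_i\in C^+$ have norm one and let $\rho_i:X\to\mathbb R$ be $1$-Lipschitz, with $\max_{i\in I_n}\rho_i\ge3h_n$ on $X$. Then there is $S\in\mathcal S(C)$, $S\subset C$, such that each $x\in S\setminus\{0\}$ satisfies, for some $n$ and some $i\in I_n$,*
$$r_n/3<\|x\|<3r_n,\qquad f_i(x)\ge\theta_n,\qquad\rho_i(x)\ge h_n.\tag{4}$$

**Proof.** For $i\in I_n$ put
$$g_i:=f_i/\theta_n,\qquad p_i(x):=h_n^{-1}\min\{\rho_i(x),\ \|x\|-r_n/3,\ 3r_n-\|x\|\}.$$
By (G2) there is $u_i\in C$ with $g_i(u_i)\ge1$ and $\|u_i\|\le\eta_nh_{n+1}$, where $\eta_n:=2\gamma\theta_n/h_{n+1}\to0$. If $r_n/2\le\|x\|\le2r_n$, then $p_i(x)\ge3$ for some $i\in I_n$. Thus every small $x\neq0$ has an index $i$ with $p_i(x)\ge3$.

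For $i,j\in\bigcup_nI_n$, let $S_{ij}$ consist of the points $x\in C$ for which some $\lambda\in[0,1]$ satisfies
$$g_i(x)\ge1,\qquad p_i(x)\ge2-\lambda,\qquad g_j(x)\ge\lambda,\qquad p_j(x)\ge3-\lambda .$$
The parameter $\lambda$ measures the passage from the condition indexed by $i$ to the one indexed by $j$. The sets $S_{ij}$ are closed and form a locally finite family in $X\setminus\{0\}$. So $S:=\{0\}\cup\bigcup S_{ij}$ is closed, and (4) holds.

Let $x\in S_{ij}$ be close to $0$. We may assume $\lambda<1$. Indeed, if $\lambda=1$, choose $k$ with $p_k(x)\ge3$. Since $g_k(x)\ge0$, we have $x\in S_{jk}$ with parameter $0$.

Let $j\in I_n$. Then $n\to\infty$ as $x\to0$, so we may assume $\eta_n\le1/2$. Since $p_i(x)$ and $p_j(x)$ are both positive, $i\in I_m$ with $m\le n+1$. Hence $p_i$ and $p_j$ are $h_{n+1}^{-1}$-Lipschitz. For $v\in C\cap\bar{\mathbf B}$ and $t>0$ put
$$\kappa:=2t/h_{n+1},\qquad x':=x+tv+\kappa u_j .$$
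Then $\|\kappa u_j\|\le2\eta_nt$ and $\|x'-x\|\le2t$. On passing from $x$ to $x'$, the functions $p_i$ and $p_j$ decrease by at most $\kappa$. The function $g_i$ does not decrease, and $g_j$ increases by at least $\kappa$. So $x'\in S_{ij}$ with parameter $\lambda+\kappa$, provided that $t$ is small. This verifies Definition 2.1 at the points $x\ne0$.

Finally, let $v\in C$ and $r_n/2\le\|v\|\le2r_n$ with $n$ large. Take $i\in I_n$ with $p_i(v)\ge3$. The point $x':=v+u_i$ satisfies $g_i(x')\ge1$ and $p_i(x')\ge2$. So $x'\in S_{ij}$ with parameter $0$, for any $j$ with $p_j(x')\ge3$. Since $\|u_i\|\le\eta_n\|v\|$, Definition 2.1 holds at $x=0$ too. □

**Lemma 2.10.** *Let $C$ be not generating, and let $C_0$ be the cone generated by two linearly independent vectors of $C$. Then there is $S\in\mathcal S(C)$ to which $C_0$ is not a Boltyanskii cone at $0$.*

**Proof.** The closure of $(C\cap\bar{\mathbf B})-(C\cap\bar{\mathbf B})$ is not a neighborhood of $0$. Separating small vectors from it, we find norm-one $g_n\in X^*$ with $|g_n(v)|\le\|v\|/n$ for $v\in C$. Choose $w_n$ with $g_n(w_n)=1$ and $\|w_n\|\le2$.

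Identify the plane spanned by $C_0$ with $\mathbb C$, and let $P$ be a bounded projection onto it. Take a circle $\Gamma\subset C_0\setminus\{0\}$ with center $p$, and put $\psi(x):=Px-p$. Fix $c\in(0,1/2)$ so small that $\|x\|$ and $|\psi(x)|$ are bounded away from zero on $N:=\{x:d(x,\Gamma)<3c\}$. The local branches of $\arg\psi$ on $N$ are locally Lipschitz with a common constant, which we denote by $L-1$. For $n>\max\{4L,8\pi/c\}$ define on $N$
$$\beta:=2c-d(\cdot,\Gamma),\qquad\Theta_n:=ng_n-\arg\psi\pmod{2\pi},$$
$$U_n:=\{x\in N:d(\Theta_n(x),2\pi\mathbb Z)<\beta(x)\}.$$
The set $U_n$ is an open helicoidal slit whose closure lies in $N$. It has two properties.

First, let $x$ be a boundary point of $U_n$ and $v\in C\cap\bar{\mathbf B}$. Choose a real branch $\Theta$ of $\Theta_n$ near $x$ and a sign $s$ with $s\Theta(x)=\beta(x)\in[0,1)$. Nearby points at which $s\Theta-\beta\ge0$ lie outside $U_n$. For small $t,\tau>0$, the value of $s\Theta-\beta$ at $x+tv+s\tau w_n$ is at least
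$$-t+n\tau-L(t+2\tau)\ge n\tau/2-(L+1)t .$$
Taking $\tau=2(L+1)t/n$, we find a point of $N\setminus U_n$ within $4(L+1)t/n$ of $x+tv$.

Second, let $x\in U_n$. The segment $x+[0,4\pi/n]w_n$ lies in $N$, and a continuous branch of $\Theta_n$ increases along it by at least $2\pi$. So it contains a point where $\Theta_n\equiv\pi$. Thus $d(x,N\setminus U_n)\le8\pi/n$.

Choose $q\in(0,1)$ so that the sets $q^nN$ are pairwise disjoint, and put $S:=X\setminus\bigcup_nq^nU_n$. This set is closed. A nonzero point of $S$ is either interior to $S$ or a boundary point of some $q^nU_n$. So the first property verifies Definition 2.1 at nonzero points, and the second verifies it at $0$.

Suppose that $K$ is as in Definition 2.2 for $C_0$ and $S$. For large $n$, the loop $G(z):=z+q^{-n}K(q^nz)$, $z\in\Gamma$, satisfies $\|G(z)-z\|<c$. Hence it is homotopic to $\Gamma$ in $N$, and $\beta(G(z))>0$. Along this loop $\arg\psi$ changes by $\pm2\pi$, while $g_n$ returns to its initial value. So $\Theta_n(G(z))\equiv0$ for some $z$. Then $G(z)\in U_n$, which contradicts $q^nG(z)\in S$. □

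**Proof of Theorem 2.5.** For (i)⇒(ii), apply Lemma 2.7 with $Z=X$, $C'=X$ and a continuous $\phi:X\to\delta_0\bar{\mathbf B}$ that is the identity on $\delta_0\bar{\mathbf B}$. For (ii)⇒(iii), put $K(v):=R(v)-v$ and note that $d(v,S)=o(\|v\|)$ on $C$ by (1). The same argument, with $Z$ a finite-dimensional subcone, shows that finite-dimensional subcones of a generating cone are Boltyanskii cones. If $C$ is not generating, Lemma 2.10 shows that this conclusion and (iii) both fail.

It remains to disprove (iii) when $C$ is generating but not boundedly directed. Put $\theta_n:=r_n/(n+1)$. By Lemma 2.4 (c), there are finite families $(f_i)_{i\in I_n}$ of norm-one elements of $C^+$ having a convex combination of norm less than $\theta_n/(4r_n)$. In particular $|I_n|\ge2$, and
$$\min_{i\in I_n}f_i(x)<\theta_n\quad\text{whenever }\|x\|\le4r_n.\tag{5}$$

Let $\Delta^n$ be the standard simplex in $\mathbb R^{I_n}$ with the maximum metric. For $i\in I_n$, let $\Delta_i$ be its face $\{t_i=0\}$. If one point is chosen in each of these faces, then two of the chosen points are at distance at least $1/|I_n|$. Indeed, any one of them has a coordinate $t_j\ge1/|I_n|$, and this coordinate vanishes on $\Delta_j$. Consequently, if a map $\sigma$ sends points at distance at least $1/|I_n|$ to points at distance at least $c$, then
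$$\max_{i\in I_n}d(x,\sigma(\Delta_i))\ge c/2\quad\text{for every }x.\tag{6}$$

Lemma 2.8 gives such a map $\sigma_n$ from $\Delta^n$ to the unit sphere of $C$, with $c=1/(4\gamma)$. Put
$$h_n:=cr_n/6,\qquad\rho_i(x):=d(x,r_n\sigma_n(\Delta_i)),\quad i\in I_n .$$
By (6), Lemma 2.9 applies. Let $S$ be the resulting set.

Suppose that $K$ is as in Definition 2.2 for $C$ and $S$. For large $n$, the continuous map
$$G(t):=r_n\sigma_n(t)+K(r_n\sigma_n(t))$$
sends $\Delta^n$ into $S$ and satisfies $\|G(t)-r_n\sigma_n(t)\|<h_n$. Hence $\frac34r_n<\|G(t)\|<\frac43r_n$, and (4) can hold at $G(t)$ only with this $n$. Therefore the closed sets
$$V_i:=\{t\in\Delta^n:f_i(G(t))\ge\theta_n,\ \rho_i(G(t))\ge h_n\},\qquad i\in I_n,$$
cover $\Delta^n$. For $t\in\Delta_i$ we have $\rho_i(G(t))<h_n$, so $V_i\cap\Delta_i=\emptyset$. By the Knaster–Kuratowski–Mazurkiewicz lemma, all the $V_i$ have a common point. This contradicts (5). □

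**Remark 2.11.** The last set $S$ is contained in $C$, so its Bouligand and Clarke tangent cones at $0$ both equal $C$. Thus tangential regularity of the set does not restore (iii). Rays are not covered by Theorem 2.5.

**3. Applications.** We first show that Bressan's phenomenon cannot occur when the uniform cone is boundedly directed and the Boltyanskii cone has compact remainder. Neither cone needs to have interior points, and the second set need not be closed.

**Theorem 3.1.** *Let $A$ be closed and $x_0\in A\cap B$. Let $C^A$ be a boundedly directed uniform tangent cone to $A$ at $x_0$, and let $C^B$ be a Boltyanskii cone with compact remainder to $B$ at $x_0$. Assume that $C^A-C^B=X$. Then for each $v_0\in C^A\cap C^B$ and all small $t>0$ there are points*
$$x_t=x_0+tv_0+o(t)\in A\cap B .$$
*In particular, if the cones are strongly transversal, then $A$ and $B$ are not locally separated at $x_0$.*

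**Proof.** Let $x_0=0$, and let $K$ be the remainder for $B$. Lemma 2.7 with $C'=C^B$ gives a continuous $b:\delta_0\bar{\mathbf B}\to C^B$ with $x+b(x)\in A$ and $\|b(x)\|\le L\,d(x,A)$. For small $t$ and $\|y\|\le t$ put
$$v_t(y):=tv_0+b(tv_0+y)\in C^B .$$
Then $v_t(y)+y\in A$, and $v_t(y)=O(t)$ uniformly in $y$. So $y\mapsto K(v_t(y))$ is a continuous map on $t\bar{\mathbf B}$ with relatively compact range, and it is $o(t)$ uniformly. For small $t$, Schauder's theorem gives a fixed point $y_t=o(t)$. The point
$$x_t:=v_t(y_t)+y_t=v_t(y_t)+K(v_t(y_t))$$
belongs to $A\cap B$. By (1), $\|x_t-tv_0\|\le\|y_t\|+L(d(tv_0,A)+\|y_t\|)=o(t)$. □

If $C$ is boundedly directed, then so is $C\times l_2$, and Theorem 3.1 applies to it. The next result shows that no other generating cone has this property.

**Theorem 3.2.** *Let $C\subset X$ be generating but not boundedly directed. Then there are closed sets $A,B\subset X\times l_2$ such that:*

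- *$C\times l_2$ is a uniform tangent cone to $A$ at $0$;*
- *$X\times\{0\}$ is a Boltyanskii cone with compact remainder to $B$ at $0$;*
- *these cones are strongly transversal, but $A$ and $B$ are locally separated at $0$.*

**Proof.** Give $X\times l_2$ the maximum norm. Keep $\theta_n$, $I_n$, $f_i$ and $\Delta^n$ from the proof of Theorem 2.5. Put $\mu_n:=r_n/(3\sqrt{n+1})$ and $h_n:=\mu_n/6$, so that $\theta_n/h_{n+1}\to0$.

On $\Delta^n$ take a finite partition of unity with supports of diameter less than $1/|I_n|$. Normalizing the vector of its values in the Euclidean norm, we obtain a continuous map $\sigma_n$ from $\Delta^n$ to the unit sphere of a finite-dimensional subspace $H_n\subset l_2$. It satisfies (6) with $c=1$. We take the $H_n$ mutually orthogonal, with orthogonal projections $P_n$.

Apply Lemma 2.9 to the generating cone $C\times l_2$, the functionals $(x,z)\mapsto f_i(x)$ and the functions
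$$\rho_i(x,z):=d(P_nz,\mu_n\sigma_n(\Delta_i)),\qquad i\in I_n .$$
Let $A$ be the resulting set.

For $\|x\|\le4r_n$, let $\tau_n(x)\in\Delta^n$ have coordinates proportional to $\max\{\theta_n-f_i(x),0\}$. By (5), $\tau_n$ is well defined and continuous. Let $\chi_n:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[r_n/3,3r_n]$ and equal to $0$ outside $(r_n/4,4r_n)$. Put
$$k(x):=\sum_n\mu_n\chi_n(\|x\|)\,\sigma_n(\tau_n(x)).$$
At most two terms are nonzero at each point. The map $k$ is continuous and $k(x)=o(\|x\|)$. Its range is relatively compact, since $\sum\mu_n<\infty$ and $\dim H_n<\infty$. Let $B$ be the graph of $k$. The first two assertions hold, and the cones are strongly transversal because $C\ne\{0\}$.

Suppose that $(x,k(x))\in A$ for some $x\ne0$ so small that $\|k(x)\|\le\|x\|$. Take $n$ and $i$ from (4). Then $\chi_n(\|x\|)=1$. Also $f_i(x)\ge\theta_n$, so $\tau_n(x)\in\Delta_i$. Hence $P_nk(x)\in\mu_n\sigma_n(\Delta_i)$, that is, $\rho_i(x,k(x))=0$. This contradicts (4). □

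We conclude with a counterpart of the multiplier rule [7, Corollary 3.10]. Here the cost is differentiable only at the solution, and only one of the two cones has to be uniform. As in [7], a set is called *quasisolid* if its closed convex hull has interior points relative to its closed affine hull.

**Corollary 3.3.** *Let $\bar x$ be a local minimizer of $\varphi:X\to\mathbb R$ on $A\cap B$, where $A$ is closed, and let $\varphi$ be Fréchet differentiable at $\bar x$. Let $C^A$ be a boundedly directed uniform tangent cone to $A$ at $\bar x$, and let $C^B$ be a Boltyanskii cone with compact remainder to $B$ at $\bar x$. Assume that $(C^A\cap\bar{\mathbf B})-(C^B\cap\bar{\mathbf B})$ is quasisolid. Then there is a pair $(\xi,\eta)\in X^*\times\{0,1\}$ such that*

(i) $(\xi,\eta)\ne(0,0)$;

(ii) *$\xi\le0$ on $C^A$;*

(iii) *$\xi+\eta\varphi'(\bar x)\ge0$ on $C^B$.*

**Proof.** Let $D$ be the closure of the quasisolid set in the statement. It contains $0$ and spans $X$, because $C^A$ is generating. Hence $D$ has nonempty interior. If $0$ is not an interior point, there is a nonzero $\xi$ with $\xi\le0$ on $D$, and we take $\eta=0$.

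Otherwise $C^A-C^B=X$, and Theorem 3.1 gives $\varphi'(\bar x)\ge0$ on $C^A\cap C^B$. Under this transversality condition the sum of the polar cones of $C^A$ and $C^B$ is weak* closed [4, Lemma 3.8], so it equals the polar of $C^A\cap C^B$. Thus $-\varphi'(\bar x)=\xi+\xi'$ with $\xi\le0$ on $C^A$ and $\xi'\le0$ on $C^B$, and we take $\eta=1$. □
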